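# Online Games with Stabilizing Coupled Constraints: Exact Limits on Last-Iterate and Average Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers online games whose cost gradients converge at rate $t^{-p}$, and whose coupled constraints converge in value at rate $t^{-q}$, to those of a strongly monotone game with a Slater point. Meng, Li, Hong, Chen and Wang bounded the squared distance from the averaged play to the variational generalized Nash equilibrium by $\mathcal O(t^{-\min\{1/4,p,q/2\}})$, and gave no rate for the last iterate. Here the optimal worst-case exponents are determined for exact gradient feedback, fixed dimension and known problem constants. The last-iterate exponent is $\min\{2p,q\}$. Suppose further that the limit game has a Lipschitz pseudo-gradient, $C^s$ constraints, and an interior equilibrium with independent active constraint gradients. Then an exponent $\alpha$ for the average and an exponent $\beta$ for the last iterate are jointly attainable if and only if

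$$\beta\le\min\{2p,q\},\qquad \alpha\le\min\{2p,\ 2q(1-1/s),\ q+1\},\qquad \alpha+\beta\le 2q .$$

The last inequality holds almost surely, for every algorithm, on one random two-player game with a quadratic limit constraint. For the same regular class, the optimal $L^r$ exponents are found, and $\Theta(\log\log T)$ exceptional rounds are necessary and sufficient for any exponent strictly between $q$ and $\min\{2p,2q(1-1/s)\}$. Finally, for $q<1$, a regular game is given on which regret and constraint violation ${\bf o}(T^{1-q})$ force $\alpha\le q$. This threshold is sharp.

**Index Terms**—Online game, generalized Nash equilibrium, coupled constraints, last-iterate convergence, lower bounds.

## I. Introduction

Selfish agents who share a limited resource are modeled by games with coupled constraints. The usual target of learning in such games is the variational generalized Nash equilibrium (GNE), at which all players face the same resource prices [1]. In practice, costs and constraints often settle only gradually, for instance because they are estimated while the game is being played.

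Several lines of work address time variation. Moving GNEs are tracked in [2], [3]. For games without coupled constraints, [4] proves that mirror descent converges when the stage games stabilize to a strictly monotone limit. Optimization problems and variational inequalities whose constraints depend on a parameter being learned are treated in [5], [6].

Meng, Li, Hong, Chen and Wang [7] study stabilizing games with time-varying coupled constraints. Suppose that the cost gradients converge at rate $t^{-p}$ and the constraint values at rate $t^{-q}$. Theorem 3 of [7] bounds the squared error of the averaged play with the exponent

$$\min\{1-b_1,\ b_1-2b_2,\ b_2,\ p,\ q-b_2\},$$

where $b_1,b_2$ are stepsize parameters. The best choice gives $\min\{1/4,p,q/2\}$. For the last iterate, [7] proves convergence and notes the difficulty of obtaining a rate. No lower bound for this model appears to be known.

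The answer turns on one feature of the model: costs converge in gradient, but constraints converge only in value. If the values of a curved convex constraint are wrong by $K$, its slope can be wrong by $\sqrt K$. A measurement at distance $h$ reduces the slope error to about $K/h$. However, each measurement is also a round of play, so the players can only learn faster by occasionally playing badly.

Related tensions are known in other settings. For smooth saddle-point problems, [8] separates the last iterate from the average for extragradient and a class of linear methods. The closest result is due to Fiegel et al. [9]. They show that last-iterate convergence obstructs exploration for uncoupled learners in zero-sum matrix games with noisy bandit feedback, and they use randomly timed exploration to obtain moment bounds. That device is borrowed here. Exploration also conflicts with regret in bandit problems [10]. In contrast, the feedback below is exact, the game is strongly monotone, and the lower bounds allow full coordination.

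Several tools are also borrowed: infinite random sign sequences for lower bounds on a single instance [12], inexact first-order oracles [13], accuracy certificates for cutting planes [14], and doubly exponential schedules [11].

The contributions are as follows.

1. A random two-player game is constructed on which every algorithm satisfies, almost surely and infinitely often,
$$(\text{error of any estimate})\times\max\{\text{error of the play},\ t^{-q/2}\}\ \gtrsim\ t^{-q}.$$
In particular, on this game the squared error of the average can be $\mathcal O(t^{-2q})$ only if the play does not converge.
2. Matching algorithms are given for fixed dimension and known constants. They establish the last-iterate exponent $\min\{2p,q\}$. For regular limit games (Assumption 3), they also establish the full trade-off region, the $L^r$ exponents and the $\log\log T$ law.
3. For $q<1$, regret and violation ${\bf o}(T^{1-q})$ are shown to rule out any exponent above $q$ on one explicit regular game, even if that game is known in advance. Regret and violation $\mathcal O(T^{1-q})$ do not rule this out.

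The algorithms are analyzed only on stabilizing games. Unlike in [7], no regret guarantee on arbitrary sequences of games is claimed.

Section II sets up the model. Section III gives the lower bounds, and Section IV gives the algorithms and the exact exponents. Section V treats regret, Section VI works through an example, and Section VII concludes. Longer proofs are in the Appendix.

*Notations.* Norms are Euclidean or spectral. $\mathcal B(c,R)$ is a closed ball, $\Pi$ is the Euclidean projection, and $[\cdot]_+$ is the entrywise positive part. For a map $g$ into $\mathbb R^m$, the columns of $\nabla g$ are the gradients of its components. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Preliminaries

### A. Graph Theory

The $N$ players are the vertices of an undirected graph and exchange messages with their neighbors once per round.

**Assumption 1.** The graph is connected.

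Fix a rooted spanning tree, and let $D$ be twice its depth. Data available after round $t$ can be known to all players after round $t+D$. Computing a sum of $m$-vectors in this way takes one $m$-vector per edge direction per round.

### B. Problem Formulation

In round $t$, player $i$ chooses $x_{i,t}$ in a compact convex set $\Omega_i$. Let $X=\prod_i\Omega_i\subset\mathbb R^n$. Player $i$ has cost $J_{i,t}$, and the coupled constraint is $g_t(x)=\sum_i g_{i,t}(x_i)\le{\bf 0}_m$. The pseudo-gradient is $F_t=col(\nabla_1J_{1,t},\ldots,\nabla_NJ_{N,t})$. After the round, player $i$ observes $J_{i,t}$, $\nabla_iJ_{i,t}$, $g_{i,t}$ and $\nabla g_{i,t}$ at the played point.

The sequence of games is fixed in advance. Symbols without the index $t$ refer to the limit game. Put

$$H_t=\sup_X\|F_t-F\|,\qquad K_t=\sup_X\|g_t-g\|.$$

**Assumption 2.** In each stage game and in the limit game, the costs and constraint components are convex and continuously differentiable in the player's own action, and Slater's condition holds. The actions, costs, constraint values, pseudo-gradients and constraint Jacobians are bounded by $M$. The map $F$ is continuous and $\mu$-strongly monotone. For some $p,q>0$,

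$$H_t\le Mt^{-p},\qquad K_t\le Mt^{-q}.$$

This is the setting of [7, Theorem 3], with continuity of $F$ made explicit. The limit game has a unique variational GNE $x^*$ [1]. By Lagrange duality, there is $\lambda^*\ge0$ such that

$$g(x^*)\le0,\quad \lambda^{*\top}g(x^*)=0,\quad \langle F(x^*),x-x^*\rangle+\lambda^{*\top}g(x)\ge0\quad\forall x\in X. \tag{1}$$

Let $\Lambda$ be a bound such that $\lambda^*_j\le\Lambda-1$ for all $j$. Denote by $\mathcal S$ the class of these online games.

**Assumption 3.** For an integer $s\ge2$ and some $\kappa>0$, the following hold.

- $F$ is $M$-Lipschitz, and $g$ is $C^s$ with partial derivatives up to order $s$ bounded by $M$.
- $\mathcal B(x^*,\kappa)\subseteq X$.
- With $I=\{j:g_j(x^*)>-\kappa\}$, one has $\|\nabla g_I(x^*)a\|\ge\kappa\|a\|$ for all $a$.

Games in $\mathcal S$ that satisfy Assumption 3 are called *regular* and form the class $\mathcal R_s$. This assumption concerns only the limit game.

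In the lower bounds, an *algorithm* chooses $x_t$ as any measurable function of a random seed $U$ and of all players' earlier feedback. An *estimator* $\hat x_t$ is any function of the same kind. Both $x_t$ and $\bar x_t=\frac1t\sum_{\tau\le t}x_\tau$ are estimators. Write

$$d_t=\|x_t-x^*\|,\qquad \bar d_t=\|\bar x_t-x^*\|.$$

A bound is *attainable* on a class if, for every choice of the graph, action sets and constants, some algorithm satisfies it uniformly over the class. The algorithm and the constant in the bound may depend on these data. A pair $(\alpha,\beta)\ge0$ is attainable if the following almost sure bounds are jointly attainable:

$$\bar d_t^2\le Ct^{-\alpha},\qquad d_t^2\le Ct^{-\beta}\qquad\forall t.$$

As in [7], regret and violation are

$$Reg_i(T)=\sup_{z_i}\sum_{t=1}^T\big[J_{i,t}(x_t)-J_{i,t}(z_i,x_{-i,t})\big],\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$

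The supremum is over those $z_i\in\Omega_i$ with $g_t(z_i,x_{-i,t})\le0$ for all $t\le T$.

### C. A Family of Two-Player Games

Two players choose $u$ and $w$ in $[-1,1]$, and $x=(u,w)$. For a function $\Phi$ on $[-1,1]$, let $\Gamma[\Phi]$ be the game with common cost $P$ and constraint $g\le0$, where

$$P(x)=\tfrac14\big(w-\tfrac12u^2-2\big)^2,\qquad g(x)=\big(\Phi(u)-\tfrac12u^2\big)+w .$$

**Lemma 1.** Let $\Phi\in C^2$ satisfy $1\le\Phi''\le3$. Suppose its minimizer $u^*$ satisfies $|u^*|\le\frac12$ and $|\Phi(u^*)|\le\frac12$. Then $\Gamma[\Phi]$ is $\frac16$-strongly monotone, has a Slater point, and

$$x^*=\big(u^*,\ \tfrac12u^{*2}-\Phi(u^*)\big),\qquad \lambda^*=1+\tfrac12\Phi(u^*)\in[\tfrac34,\tfrac54].$$

The last two conditions of Assumption 3 hold with $\kappa=\frac14$.

*Proof:* Put $Y=w-u^2/2\le1$. Then $\nabla P=(Y/2-1)(-u,1)^\top$ and

$$\nabla^2P\succeq\frac12\begin{pmatrix}1+u^2&-u\\-u&1\end{pmatrix}\succeq\frac16I_2,$$

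since the displayed matrix has determinant $1$ and trace at most $3$. The function $g$ is convex, and $g(u^*,-1)<0$. At the stated point, $g=0$, $\nabla g=(-u^*,1)^\top$ and $\nabla P+\lambda^*\nabla g=0$. Both coordinates of $x^*$ have modulus at most $5/8$. ∎

All the examples below satisfy the assumptions with $\mu=\frac16$, $\Lambda=3$, $\kappa=\frac14$ and an absolute constant $M$.

## III. Lower Bounds

Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs, independent of $U$. Define

$$a_k=4^{-k},\qquad \theta_k=\sum_{j\le k}\epsilon_ja_j,\qquad \theta_0=0,\qquad \theta=\lim_k\theta_k .$$

Then $|\theta|\le\frac13$ and

$$\tfrac23a_k\le\epsilon_k(\theta-\theta_{k-1})\le\tfrac43a_k . \tag{2}$$

The limit game is $\Gamma[(u-\theta)^2]$, so $x^*=(\theta,\theta^2/2)$. The stage games hide each digit $\epsilon_k$ from all plays that are close to $x^*$. Put

$$b_t=\tfrac14t^{-q/2},\qquad h_{k,t}=b_t^2/a_k,\qquad T_k=\big\lfloor(4^k/40)^{2/q}\big\rfloor,$$

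$$\ell_k(u)=(u-\theta_k)^2-(u-\theta_{k-1})^2=a_k^2-2\epsilon_ka_k(u-\theta_{k-1}).$$

Note that $t\le T_k$ if and only if $b_t\ge10a_k$. In that case $h_{k,t}\ge100a_k$.

Let $\chi$ equal $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. In between, let $\chi(z)=1-10\tau^3+15\tau^4-6\tau^5$ with $\tau=|z|-1$. Then $\chi\in C^2$, $0\le\chi\le1$, $|\chi'|\le2$ and $|\chi''|\le6$. The game in round $t$ is $\Gamma[\Phi_t]$, where

$$\Phi_t(u)=(u-\theta)^2-\sum_{k:\,T_k\ge t}\ell_k(u)\,\chi\Big(\frac{u-\theta_{k-1}}{h_{k,t}}\Big). \tag{3}$$

**Lemma 2.** For every sign sequence, the following hold.

(a) $|\Phi_t(u)-(u-\theta)^2|\le\frac5{12}t^{-q}$ and $\frac32\le\Phi_t''\le\frac52$. The online game (3) belongs to $\mathcal R_s$ for all $s$ and $p$.

(b) There are functions $\Phi_t^{(k)}$ depending only on $\epsilon_1,\ldots,\epsilon_{k-1}$ such that $\Phi_t(u)=\Phi_t^{(k)}(u)$ whenever $t\le T_k$ and $|u-\theta_{k-1}|<h_{k,t}$.

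*Proof:* See Appendix A. ∎

The main lower bound can now be stated. The random game does not depend on the algorithm.

**Theorem 1.** Run any algorithm on the random game (3).

(a) For every estimator, almost surely,
$$\limsup_{t\to\infty}\ t^q\,\|\hat x_t-x^*\|\,\max\{d_t,\ t^{-q/2}\}\ \ge\ \frac1{62}.$$

(b) For every $r\in(0,\infty)$ and almost every sign sequence,
$$\limsup_{t\to\infty}\ t^{q+1/r}\big({\bf E}_U[d_t^r]\big)^{2/r}>0 .$$

(c) Let $\alpha\in(q,2q)$ and $C_0>0$. Let $Z(T)$ count the rounds $t\le T$ with $d_t^2>C_0t^{-\alpha}$. Almost surely,
$$\liminf_{T\to\infty}\frac{Z(T)}{\ln\ln T}\ge\frac1{\ln(2q/\alpha)} .$$

*Proof:* See Appendix B. ∎

**Corollary 1.** For any algorithm on the game (3), the following hold almost surely. If $\bar d_t^2=\mathcal O(t^{-\alpha})$ and $d_t^2=\mathcal O(t^{-\beta})$, then

$$\beta\le q,\qquad \alpha+\beta\le2q,\qquad \alpha\le q+1 .$$

If $\bar d_t^2=\mathcal O(t^{-2q})$, then $x_t$ does not converge. The implied constants may depend on the signs and the seed.

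*Proof:* Theorem 1(a) with $\hat x_t=x_t$ gives $\beta\le q$. With $\hat x_t=\bar x_t$, it then gives $\alpha+\beta\le2q$ and the last assertion. Finally,

$$d_t\le t\bar d_t+(t-1)\bar d_{t-1}=\mathcal O(t^{1-\alpha/2}),$$

so $\alpha>q+1$ would also contradict Theorem 1(a). ∎

**Remark 1.** The costs in (3) are fixed and known, and the limit constraint is a quadratic with one unknown parameter. The proof still works if the players observe $\Phi_t$ on an infinitesimal neighborhood of their action. It does rely on the definition of stabilization in [7], which controls the values of $g_t$ but not their gradients.

A simpler obstruction limits all estimators, however the players explore.

**Theorem 2.** For every $s\ge2$, every $T$, and every algorithm and estimator, there is a two-player game in $\mathcal R_s$ on which, with probability at least $1/2$,

$$\|\hat x_T-x^*\|^2\ge\tfrac1{100}\,T^{-\min\{2p,\ 2q(1-1/s)\}} .$$

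*Proof:* The constant sequence $\Gamma[u^2]$ has $x^*=0$. Compare it with a sequence that equals $\Gamma[u^2]$ up to round $T$ and equals one of the following two games afterwards.

The first game is $\Gamma[\Phi]$ with $\Phi(u)=u^2+\frac12h^s\sin(u/h)$ and $h=T^{-q/s}$. Its derivatives up to order $s$ are uniformly bounded, and $K_t\le t^{-q}$. The minimizer solves $4u=-h^{s-1}\cos(u/h)$. Hence

$$h^{s-1}/5\le|u^*|\le h^{s-1}/4, \tag{4}$$

and Lemma 1 applies.

The second game is $\Gamma[u^2]$ with $P$ replaced by $P+T^{-p}u$, so $H_t\le t^{-p}$. Its KKT conditions give $u^*(2+u^{*2})=-T^{-p}$, $w^*=-u^{*2}/2$ and $\lambda^*=1+u^{*2}/2$. Thus $T^{-p}/3\le|u^*|\le1/2$, and the game is regular.

In either comparison, $\hat x_T$ has the same law under both sequences. For one of the two sequences, it therefore misses the equilibrium by at least $|u^*|/2$ with probability at least $1/2$. ∎

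## IV. Tracking Nash Equilibria

### A. A Gradient Method

For $a\in\mathbb R^m$, let $\pi(a)$ have entries $\Lambda$ where $a_j>0$ and $0$ elsewhere. Define

$$\psi(a)=(\pi(a)-\lambda^*)^\top a=\sum_j\big((\Lambda-\lambda_j^*)[a_j]_++\lambda_j^*[-a_j]_+\big).$$

This function is nonnegative, convex and Lipschitz. The exact-penalty direction is

$$v_t(x)=F_t(x)+\nabla g_t(x)\,\pi(g_t(x)).$$

**Lemma 3.** Under Assumption 2, for all $x\in X$,

$$\langle v_t(x),x-x^*\rangle\ge\frac\mu2\|x-x^*\|^2-\frac{H_t^2}{2\mu}-2\Lambda\sqrt m\,K_t .$$

*Proof:* Let $\lambda=\pi(g_t(x))$. By convexity, $g(x^*)\le0$ and $\psi\ge0$,

$$\langle\nabla g_t(x)\lambda,x-x^*\rangle\ge\lambda^\top\big(g_t(x)-g_t(x^*)\big)\ge\lambda^{*\top}g(x)-2\Lambda\sqrt m\,K_t .$$

By strong monotonicity,

$$\langle F_t(x),x-x^*\rangle\ge\langle F(x^*),x-x^*\rangle+\mu\|x-x^*\|^2-H_t\|x-x^*\|.$$

Add the two bounds, and use (1) and Young's inequality. ∎

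> **Algorithm 1: Delayed Exact-Penalty Gradient Play**
>
> **Initialization:** Choose $x_1=\cdots=x_{D+1}\in X$.
>
> **Iteration:** The players sum their constraint values along the tree. For $t>D$, player $i$ computes its own block $v_{i,t-D}$ of $v_{t-D}(x_{t-D})$ and sets
> $$x_{i,t+1}=\Pi_{\Omega_i}\Big(x_{i,t}-\frac2{\mu t}\,v_{i,t-D}\Big).$$

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$d_t^2+\bar d_t^2\le Ct^{-\rho},\qquad \rho=\min\{1,2p,q\}.$$

The constant $C$ does not depend on $n$.

*Proof:* The vectors $v_t$ are bounded, so $\|x_t-x_{t-D}\|\le C/t$ for $t>2D$. By Lemma 3,

$$\langle v_{t-D}(x_{t-D}),x_t-x^*\rangle\ge\tfrac\mu2d_t^2-Ct^{-\rho}.$$

Nonexpansiveness of the projection gives $d_{t+1}^2\le(1-2/t)d_t^2+Ct^{-1-\rho}$. Multiplying by $t(t-1)$ and telescoping yields $d_t^2\le Ct^{-\rho}$. Finally, $\bar d_t\le\frac1t\sum_{\tau\le t}d_\tau\le Ct^{-\rho/2}$. ∎

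**Remark 2.** Algorithm 1 sends only $m$-dimensional messages and does not use $p$ or $q$. It already has the optimal last-iterate exponent when $\min\{2p,q\}\le1$.

### B. Localization and Probing

The next algorithm removes the cap at $1$ and traces the rest of the trade-off. It shares all feedback over the graph, and its constants depend on $n$. Computational efficiency is not considered. The algorithm uses a standard certificate for the center-of-gravity method [14].

**Lemma 4.** Let $Q\subset\mathbb R^n$ be compact and convex, with diameter at most $R$. Suppose each query $y_j\in Q$ is answered by an arbitrary vector $v_j$ with $\|v_j\|\le G$. With at most $k$ adaptive queries, one can find convex weights $\omega_j$ such that

$$\max_{y\in Q}\sum_j\omega_j\langle v_j,y_j-y\rangle\le GR\,(1-1/e)^{k/n}.$$

*Proof:* See Appendix C. ∎

The algorithm has two modes.

- **Mode I** needs only Assumptions 1 and 2. It uses $\alpha=\beta=\min\{2p,q\}$.
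- **Mode II** also needs Assumption 3. It uses any $\alpha,\beta$ with
$$q<\alpha\le2p,\qquad 2q/s\le\beta\le2q-\alpha. \tag{5}$$

Condition (5) forces $s\ge3$ and $\beta<q$. For constants $\eta$, $R_0$ and $t_0$, with $t_0$ a multiple of $4$, put

$$t_k=2^kt_0,\qquad R_k=R_02^{-k\alpha/2},\qquad h_k=4R_02^{-k\beta/2},\qquad \gamma=(2q-\beta)/\alpha .$$

In Mode II, fix points $\xi_1,\ldots,\xi_L$ in the unit ball at which interpolation by polynomials of degree less than $s$ is uniquely solvable.

> **Algorithm 2: Localization with Rare Probes**
>
> **Initialization:** Run Algorithm 1 for $t_0$ rounds and set $c_0=x_{t_0-D}$.
>
> **Iteration:** Epoch $k\ge0$ consists of the rounds $t_k<t\le2t_k$. The play is $c_k$ unless stated otherwise.
>
> 1. *(Mode II only.)* Perform this step if $k=0$ or $k>\gamma l$, where $l$ is the last epoch in which it was performed. One player draws and announces in advance a uniformly random round of the first quarter of the epoch. Starting in that round, play the $L$ *probes* $c_k+h_k\xi_j$. Let $\hat g$ be the polynomial map that interpolates the observed values of $g_t$. If the step is skipped, keep the old $\hat g$.
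> 2. In the third quarter, apply Lemma 4 on $Q=X\cap\mathcal B(c_k,2R_k)$ with accuracy $\eta^2R_k^2$. Each query $y$ is played in one round $t$, followed by $D$ rounds of communication. The answer is $v_t(y)$ in Mode I and $F_t(y)+\nabla\hat g(y)\pi(\hat g(y))$ in Mode II. Set $c_{k+1}=\sum_j\omega_jy_j$.
> 3. In the last quarter, play $c_{k+1}$. If Assumption 3 holds and $2\le\alpha\le\beta+2$, play instead the constant point that makes $\bar x_{2t_k}=c_{k+1}$.

**Theorem 4.** In either mode, there are $\eta$, $R_0$, $t_0$ and $C$, depending only on the class data and on $\alpha,\beta$, for which Algorithm 2 is well defined and the following hold.

(a) In every round, $d_t^2\le Ct^{-\beta}$. In every round that is not a probe, $d_t^2\le Ct^{-\alpha}$.

(b) Round $t$ is a probe with probability at most $C/t$. If $\alpha+\beta<2q$, there are $\mathcal O(\log\log T)$ probes up to round $T$.

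(c) If $\alpha<2$, or if Assumption 3 holds and $\alpha\le\beta+2$, then $\bar d_t^2\le Ct^{-\alpha}$.

(d) In Mode II with $q<1$ and $\alpha+\beta=2q$, every $Reg_i(T)$ and $R_g(T)$ is at most $CT^{1-q}$.

*Proof:* See Appendix D. ∎

### C. The Exact Exponents

**Theorem 5.** Let $p,q>0$, and let $s\ge2$ be an integer.

(a) On $\mathcal S$, the largest attainable last-iterate exponent is $\min\{2p,q\}$.

(b) On $\mathcal R_s$, the pair $(\alpha,\beta)$ is attainable if and only if
$$\beta\le\min\{2p,q\},\qquad \alpha\le\min\{2p,\ 2q(1-1/s),\ q+1\},\qquad \alpha+\beta\le2q .$$

(c) On $\mathcal R_s$, for $r\in(0,\infty)$, the bound $({\bf E}[d_t^r])^{2/r}\le Ct^{-\alpha}$ is attainable if and only if
$$\alpha\le\min\{2p,\ 2q(1-1/s),\ q+1/r\}.$$

(d) Let $q<\alpha<\min\{2p,2q(1-1/s)\}$. On $\mathcal R_s$, the bound $d_t^2\le Ct^{-\alpha}$ is attainable in all but $\mathcal O(\log\log T)$ of the first $T$ rounds. It is not attainable in all but ${\bf o}(\log\log T)$ of them.

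*Proof:* Necessity follows from Theorems 1 and 2 and Corollary 1. Mode I proves sufficiency in (a), and also in (b) and (c) when $\alpha\le q$.

For $\alpha>q$ in (b) and (c), use Mode II with the parameters $\alpha$ and $\beta'=2q-\alpha$. The condition $\alpha\le\beta'+2$ is the same as $\alpha\le q+1$, which gives (b). For (c), Theorem 4 gives

$${\bf E}[d_t^r]\le Ct^{-r\alpha/2}+Ct^{-1-r\beta'/2}.$$

The second term is of no larger order than the first when $\alpha\le q+1/r$.

For (d), use Mode II with $\beta=2q/s$. ∎

## V. The Cost of Regret Minimization

The analysis in [7] pairs equilibrium convergence with small regret and small violation. These goals conflict as well. The following obstruction is not informational: it applies to every sequence of actions.

**Theorem 6.** Let $0<q<1$. There is an online game, belonging to $\mathcal R_s$ for all $s$ and $p$, with the following property. Every sequence of actions with

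$$\max\{Reg_1(T),R_g(T)\}={\bf o}(T^{1-q})$$

satisfies

$$\limsup_{T\to\infty}T^q\,\bar d_T^2\ge\frac1{100}.$$

In this game, player 1 has a two-dimensional action and is the only user of the resource.

*Proof:* See Appendix E. ∎

**Remark 3.** The order $T^{1-q}$ is sharp. For $q<1$, $2p>q$ and $s\ge3$, Theorem 4 attains every $\alpha\le\min\{2p,2q(1-1/s)\}$ on $\mathcal R_s$ with regret and violation $\mathcal O(T^{1-q})$. On the other hand, when $q<1/2$, no algorithm with $\sqrt T$-order regret and violation can beat the exponent $q$ on this class, even for the average.

## VI. An Example

Take $p=1$, $q=1/2$ and $s=10$. The exponents of the squared error on $\mathcal R_s$ are as follows.

| Quantity | Exponent |
|---|---|
| Average, bound of [7, Theorem 3] | $0.25$ |
| Last iterate, almost sure, optimal | $0.5$ |
| Last iterate in $L^4$, optimal | $0.75$ |
| Average, optimal | $0.9$ |
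| Last iterate, optimal when the average is optimal | $0.1$ |

The family (3) also shows that the constant in Theorem 1(c) is exact. If player 1 plays $u=1$ in round $t$, it learns $\Phi_t(1)$. By Lemma 2(a),

$$\big|1-\sqrt{\Phi_t(1)}-\theta\big|\le t^{-q}.$$

Let $\hat\theta$ be the latest estimate of this kind known to both players, clipped to $[-\frac13,\frac13]$. Between probes, the players use $(\hat\theta,\hat\theta^2/2)$.

First, let a probe in round $t$ be followed by a probe in round $\lceil t^{2q/\alpha}\rceil$, starting from $t=2$. Then $d_t^2=\mathcal O(t^{-\alpha})$ in all but $\ln\ln T/\ln(2q/\alpha)+\mathcal O(1)$ of the first $T$ rounds.

Second, probe at the powers of $2$ and let $q<1$. Then $\bar d_t^2=\mathcal O(t^{-2q})$. So this rate is attainable on the family, but by Corollary 1 only through play that does not converge.

## VII. Conclusion

Optimal convergence exponents were determined for online games whose coupled constraints stabilize in value to a strongly monotone limit, in fixed dimension and with known constants. The last iterate has exponent $\min\{2p,q\}$. For regular limits, each gain of the average beyond $q$ costs the last iterate the same amount. For $q<1$, the gain also requires regret or violation of order $T^{1-q}$ in the worst case. The optimal dependence on the dimension and on the graph is not addressed.

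## Appendix

### A. Proof of Lemma 2

Fix $t$ and write $h_k=h_{k,t}$. Call $k$ *masked* if $t\le T_k$. The masked indices form a final segment of the integers. The series (3) and its first two derivatives converge uniformly on $[-1,1]$.

*(a)* Given $u$, let $l$ be the least masked index with $|u-\theta_{l-1}|\le2h_l$. The terms with $k<l$ vanish at $u$. For $k\ge l$, one has $|u-\theta_{k-1}|\le2h_l+\frac43a_l$, and hence

$$|\ell_k(u)|\le a_k\big(4h_l+\tfrac{11}3a_l\big)\le5a_kh_l .$$

The sum in (3) is therefore at most $\frac{20}3a_lh_l=\frac5{12}t^{-q}$ in modulus.

On the support of the $k$th cutoff, $|\ell_k|\le5a_kh_k$ and $|\ell_k'|=2a_k$. The second derivative of the $k$th term is thus at most

$$\frac{8a_k}{h_k}+\frac{30a_k}{h_k}=\frac{38a_k^2}{b_t^2}$$

in modulus. Summing over masked $k$ gives at most $38\cdot\frac{16}{15}\cdot\frac1{100}<\frac12$.

The stage constraints are consequently convex, with uniformly bounded values and slopes. They satisfy $g_t(\theta,-1)<0$. Also $H_t=0$, and Lemma 1 applies to the limit game.

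*(b)* Let $k$ be masked and $|u-\theta_{k-1}|<h_k$. For $j>k$,

$$|u-\theta_{j-1}|<h_k+\tfrac43a_k<h_j .$$

So all cutoffs with index at least $k$ equal $1$ at $u$. Since $(u-\theta)^2-\sum_{j\ge k}\ell_j(u)=(u-\theta_{k-1})^2$, the function $\Phi_t$ agrees at $u$ with

$$\Phi_t^{(k)}(u)=(u-\theta_{k-1})^2-\sum_{j<k,\ T_j\ge t}\ell_j(u)\,\chi\Big(\frac{u-\theta_{j-1}}{h_j}\Big). \qquad ∎$$

### B. Proof of Theorem 1

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $U,\epsilon_1,\ldots,\epsilon_k$. Throughout, $k$ is large. Define

$$\sigma_k=\min\{t:\ t\ge T_k\ \text{ or }\ |u_t-\theta_{k-1}|\ge h_{k,t}\}.$$

By Lemma 2(b) and induction on $t$, the feedback before round $\sigma_k$ is the same as in a run against $\Phi_t^{(k)}$ with the same seed. Therefore $\sigma_k$, and all plays and estimates up to and including round $\sigma_k$, are $\mathcal F_{k-1}$-measurable.

If $\sigma_k<T_k$, then (2) and $h_{k,\sigma_k}\ge100a_k$ give

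$$d_{\sigma_k}\ge\tfrac12h_{k,\sigma_k}=\frac{\sigma_k^{-q}}{32a_k}. \tag{6}$$

In that case also $h_{k,\sigma_k}\le\frac43$. Hence, in all cases,

$$c\,4^{k/q}\le\sigma_k\le T_k\le4^{2k/q}. \tag{7}$$

*(a)* If $\sigma_k=T_k$, then $a_k\ge T_k^{-q/2}/41$. Together with (6), this shows that in both cases

$$\max\{d_t,t^{-q/2}\}\ge\frac{t^{-q}}{41a_k}\qquad\text{at }t=\sigma_k .$$

Let $\hat u_t$ be the first coordinate of $\hat x_t$, and set

$$A_k=\{\epsilon_k(\hat u_{\sigma_k}-\theta_{k-1})\le0\}\in\mathcal F_k .$$

Then ${\bf P}(A_k\mid\mathcal F_{k-1})\ge\frac12$, so almost surely infinitely many $A_k$ occur. On $A_k$, (2) gives $|\hat u_{\sigma_k}-\theta|\ge\frac23a_k$. The product in the statement is then at least $2/123>1/62$ at $t=\sigma_k$. By (7), $\sigma_k\to\infty$.

*(b)* Put $\rho=q+1/r$, and suppose that the claim fails with positive probability. Then for every $\delta>0$ there is $t_*$ such that the set of sign sequences

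$$\mathcal A=\{{\bf E}_U[d_t^r]\le\delta t^{-r\rho/2}\ \text{ for all }t\ge t_*\}$$

has positive probability.

Let $\tau_k=\lfloor a_k^{-2/\rho}\rfloor$. For large $k$, one has $t_*\le\tau_k<T_k$ and $\sigma_k\ge t_*$. Let $u_k'$ be player 1's action in round $\tau_k$ of the run against $\Phi_t^{(k)}$. It is $\mathcal F_{k-1}$-measurable. Set

$$A_k'=\{\epsilon_k(u_k'-\theta_{k-1})\le0\}.$$

On $A_k'$ there are two possibilities. If $\sigma_k<\tau_k$, then (6) holds in some round of $[t_*,\tau_k)$. Otherwise $u_{\tau_k}=u_k'$, so $d_{\tau_k}\ge\frac23a_k$. Note that $rq-r\rho/2=r\rho/2-1$. For each sign sequence in $\mathcal A$, Markov's inequality therefore gives

$${\bf P}_U(A_k')\le\delta(32a_k)^r\sum_{t\le\tau_k}t^{r\rho/2-1}+\delta\Big(\frac3{2a_k}\Big)^r\tau_k^{-r\rho/2}\le C\delta,$$

where $C$ depends only on $q$ and $r$. Hence ${\bf P}(\mathcal A\cap A_k')\le C\delta\,{\bf P}(\mathcal A)$.

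On the other hand, ${\bf P}(\mathcal A\mid\mathcal F_{k-1})$ converges in $L^1$ to the indicator of $\mathcal A$, by martingale convergence. Since ${\bf P}(A_k'\mid\mathcal F_{k-1})\ge\frac12$,

$$\liminf_k{\bf P}(\mathcal A\cap A_k')\ge\tfrac12{\bf P}(\mathcal A).$$

This is a contradiction when $C\delta<\frac12$.

*(c)* Two sign sequences that first differ at an index at most $k+j$ give values of $\theta$ at distance at least $\frac43a_{k+j}$. So every $\mathcal F_{k-1}$-measurable number $y$ satisfies

$${\bf P}\big(|y-\theta|<\tfrac23a_{k+j}\big)\le2^{-j-1}.$$

Take $j=\lceil\sqrt k\rceil$, and apply this to player 1's actions in the $k$ rounds before $\sigma_k$. By the Borel–Cantelli lemma, almost surely for all large $k$,

$$d_t\ge4^{-k-\sqrt k-2}\qquad\text{for }\sigma_k-k\le t<\sigma_k . \tag{8}$$

Call a round *exceptional* if $d_t^2>C_0t^{-\alpha}$. Fix $\zeta\in(2/\alpha,2/q)$. For each large $k$, one of two cases occurs.

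1. $\sigma_k>4^{\zeta k}$. Since $\alpha\zeta>2$, all $k$ rounds in (8) are exceptional.
2. $\sigma_k\le4^{\zeta k}$. Then $\sigma_k<T_k$, and (6) gives
$$\sigma_k^\alpha d_{\sigma_k}^2\ge c\,4^{(2-\zeta(2q-\alpha))k}.$$
This tends to infinity because $\zeta(2q-\alpha)<\zeta q<2$. So $\sigma_k$ is an exceptional round in $[c4^{k/q},4^{\zeta k}]$.

Now consider the indices $k$ with $(\ln\ln T)^2\le k\le\frac q2\log_4T$. By (7), all the associated rounds are at most $T$. If case 1 occurs for one of these indices, then $Z(T)\ge(\ln\ln T)^2$.

Otherwise, fix $\gamma>q\zeta$ and select indices from this range by the rule $k\mapsto\lceil\gamma k\rceil$. For large $T$, the corresponding intervals in case 2 are disjoint. Their number is $(1-{\bf o}(1))\ln\ln T/\ln\gamma$. Letting $\zeta\downarrow2/\alpha$ and $\gamma\downarrow2q/\alpha$ completes the proof. ∎

### C. Proof of Lemma 4

Work in the affine hull of $Q$. Let $Q_0=Q$, query the centroid $y_j$ of $Q_{j-1}$, and set

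$$Q_j=\{y\in Q_{j-1}:\langle v_j,y_j-y\rangle\ge0\}.$$

If some $v_j$ is orthogonal to the affine hull, put all the weight on $j$. Otherwise, use Grünbaum's theorem [15]: a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Thus $\mathrm{vol}(Q_k)\le(1-1/e)^k\,\mathrm{vol}(Q)$.

By the minimax theorem, the value of the best weights is

$$\nu=\max_{y\in Q}\min_j\langle v_j,y_j-y\rangle .$$

Suppose that $\nu>0$ is attained at $y^\circ$, and put $\tau=\nu/(GR)\le1$. Then $(1-\tau)y^\circ+\tau Q\subseteq Q_k$. Comparing volumes gives $\tau^n\le(1-1/e)^k$. ∎

### D. Proof of Theorem 4

Choose $\eta$ small, then $R_0$ small, and then $t_0$ large. Under Assumption 3, require $R_0\le\min\{\frac14,\frac\kappa{25}\}$. In Steps 1–3, the constant $C$ does not depend on $\eta$, $R_0$ or $t_0$.

The answers in Algorithm 2 are uniformly bounded; in Mode II this follows from (10) below. Each epoch $k$ therefore needs $\mathcal O(k+1)$ queries, with a constant independent of $t_0$. For large $t_0$, all probes, queries and messages fit in the allotted time.

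The main claim, proved by induction, is

$$\|c_k-x^*\|\le R_k . \tag{9}$$

By Theorem 3, both (9) for $k=0$ and $\bar d_{t_0}\le R_0$ hold when $t_0$ is large.

*Step 1: Mode I.* By (9), $x^*\in Q$. For large $t_0$, the error terms in Lemma 3 are at most $Ct_k^{-\alpha}\le\eta^2R_k^2$. Lemmas 3 and 4 and convexity give

$$\tfrac\mu2\|c_{k+1}-x^*\|^2\le\tfrac\mu2\sum_j\omega_j\|y_j-x^*\|^2\le2\eta^2R_k^2 .$$

For small $\eta$, this proves (9) for $k+1$.

*Step 2: Accuracy of $\hat g$ in Mode II.* Let $l$ be the epoch in which the current $\hat g$ was built, so $l\le k\le\gamma l$. By (9) and $\beta<\alpha$,

$$Q=\mathcal B(c_k,2R_k)\subseteq\mathcal B(c_l,4R_l)\subseteq\mathcal B(c_l,h_l)\subseteq X .$$

Let $\tilde g$ be the Taylor polynomial of $g$ at $c_l$ of degree $s-1$. At the probes, $\|\hat g-\tilde g\|\le C(t_l^{-q}+h_l^s)$. Rescale to the unit ball and use the equivalence of norms on polynomials of bounded degree. Together with Taylor's theorem, this shows that $\Delta=\hat g-g$ satisfies, on $Q$,

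$$\|\Delta\|/h_l+\|\nabla\Delta\|\le C\big(t_l^{-q}/h_l+h_l^{s-1}\big)\le C\big(t_0^{-q}/R_0+R_0^2\big)2^{-l(q-\beta/2)}.$$

The second inequality uses $s\ge3$ and $\beta\ge2q/s$. Moreover, $l(q-\beta/2)=\gamma l\alpha/2\ge k\alpha/2$.

Put $\delta=\eta R_k$. By the choice of $R_0$ and $t_0$, and since $\alpha\le2p$, the following hold on $Q$ throughout epoch $k$:

$$\|\Delta\|\le h_l\delta\le\delta,\qquad \|\nabla\Delta\|\le\delta,\qquad H_t\le\delta . \tag{10}$$

*Step 3: Contraction in Mode II.* First, a point $z\in Q$ is constructed with

$$\|z-x^*\|\le C\delta,\qquad \hat g(z)\le0,\qquad \lambda^{*\top}\hat g(z)=0 . \tag{11}$$

If $I$ is empty, take $z=x^*$. Otherwise, let $W$ be a right inverse of $\nabla g_I(x^*)^\top$ with $\|W\|\le1/\kappa$. Consider the map

$$a\mapsto a+g_I(x^*)-\hat g_I(x^*+Wa)$$

on the ball $\|a\|\le2\delta$. For small $\eta$, the point $x^*+Wa$ lies in $Q$, and the image has norm at most $\delta+C\delta^2\le2\delta$. Brouwer's theorem gives a fixed point $a$. Then $z=x^*+Wa$ satisfies $\hat g_I(z)=g_I(x^*)$. For $j\notin I$, one has $\lambda_j^*=0$ and $\hat g_j(z)\le-\kappa+C\delta<0$. This proves (11).

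Now let $y\in Q$, $\lambda=\pi(\hat g(y))$ and $d=\|y-z\|$. The components of $g$ are convex, and $\Delta$ is $\delta$-Lipschitz on $Q$. With (11) and strong monotonicity, this gives

$$\begin{aligned}
\langle\nabla\hat g(y)\lambda,y-z\rangle&\ge\lambda^\top\hat g(y)-C\delta d,\\
\lambda^{*\top}\hat g(y)&\ge\langle\nabla g(z)\lambda^*,y-z\rangle-C\delta d,\\
\langle F_t(y),y-z\rangle&\ge\langle F(z),y-z\rangle+\mu d^2-\delta d .
\end{aligned}$$

The map $F+\nabla g\,\lambda^*$ is Lipschitz and vanishes at the interior point $x^*$. Its norm at $z$ is therefore at most $C\delta$. Adding the three inequalities, the answer $v$ to the query $y$ satisfies

$$\langle v,y-z\rangle\ge\tfrac\mu2d^2+\psi(\hat g(y))-C\delta^2 .$$

Lemma 4 now yields

$$\tfrac\mu2\sum_j\omega_j\|y_j-z\|^2+\sum_j\omega_j\psi(\hat g(y_j))\le C\delta^2 . \tag{12}$$

Hence $\|c_{k+1}-x^*\|\le C\eta R_k\le R_{k+1}$ for small $\eta$. This completes the proof of (9).

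*Step 4: Parts (a)–(c).* In epoch $k$, centers and queries lie within $3R_k$ of $x^*$, and probes lie within $2h_k$.

Suppose that the alternative in step 3 of Algorithm 2 is in force, and let $y$ be its constant point. Then

$$\tfrac{t_k}4(y-x^*)=2t_k(c_{k+1}-x^*)-t_k(\bar x_{t_k}-x^*)-\sum_{t_k<t\le7t_k/4}(x_t-x^*).$$

Here $\bar d_{t_k}\le R_k$ by induction. If there are probes, their total distance from $x^*$ is at most $2Lh_k\le t_kR_k$, because $\alpha\le\beta+2$ and $t_0$ is large. Thus $\|y-x^*\|\le25R_k\le\kappa$, so $y\in X$. The same bounds give $\bar d_t\le CR_k$ throughout the epoch.

Part (a) follows, as does (c) for $\alpha\ge2$. For $\alpha<2$, the probes have summable distances from $x^*$. Hence $\bar d_t\le C(t^{-\alpha/2}+t^{-1})$, which finishes (c).

A given round of epoch $k$ is a probe with probability at most $4L/t_k$. If $\alpha+\beta<2q$ in Mode II, then $\gamma>1$, and the indices of the probing epochs grow geometrically. There are $\mathcal O(\log T)$ epochs up to round $T$, and (b) follows.

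*Step 5: Part (d).* Now $\gamma=1$ and $q<\alpha<2$. So $l=k$, and the last quarter of each epoch plays $c_{k+1}$. By (10), $\|\Delta\|\le C2^{-kq}$. By Taylor's theorem at $c_{k+1}=\sum_j\omega_jy_j$,

$$\Big\|g(c_{k+1})-\sum_j\omega_j\hat g(y_j)\Big\|\le CR_k^2+C2^{-kq}\le C2^{-kq}.$$

Since $\psi$ is convex and Lipschitz, (12) gives $\psi(g(c_{k+1}))\le C2^{-kq}$. In all but $\mathcal O(\log^2T)$ of the first $T$ rounds, the play is a center $c_k$ with $k\ge1$. In those rounds,

$$d_t^2+\psi(g(x_t))\le Ct^{-q}. \tag{13}$$

The violation bound follows from $\|[g_t(x_t)]_+\|\le\psi(g(x_t))+K_t$.

For regret, let $x'=x_t+e$ be a unilateral deviation of player $i$ with $g_t(x')\le0$. Integrating $F_t$ along the segment and using strong monotonicity of $F$ gives

$$J_{i,t}(x')-J_{i,t}(x_t)\ge\langle F(x_t),e\rangle+\tfrac\mu2\|e\|^2-H_t\|e\| .$$

Since $\|F(x_t)+\nabla g(x_t)\lambda^*\|\le Cd_t$ and $g$ is convex,

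$$\langle F(x_t),e\rangle\ge-Cd_t\|e\|-\lambda^{*\top}\big(g(x')-g(x_t)\big).$$

Also $\lambda^{*\top}g(x')\le CK_t$ and $-\lambda^{*\top}g(x_t)\le\psi(g(x_t))$. Therefore

$$J_{i,t}(x_t)-J_{i,t}(x')\le C\big(d_t^2+H_t^2+K_t\big)+\psi(g(x_t)).$$

In the rounds covered by (13), this is at most $Ct^{-q}$. Each remaining round contributes a bounded amount. Summing over $t$ proves (d). ∎

### E. Proof of Theorem 6

Use the games of Section II-C, but let player 1 control both $u$ and $w$. Any further players have cost $x_i^2$ on $[-1,1]$ and do not enter the constraint, so they can be ignored. The limit game is $\Gamma[u^2]$, with $x^*=0$.

Let $S_0=0$. Choose integers $S_k>S_{k-1}$ such that $S_k^q\ge3S_{k-1}^q$ and $S_k^{1-q}\ge kS_{k-1}$. Put $h_k=\frac12S_k^{-q/2}$. In the rounds $S_{k-1}<t\le S_k$, use the game $\Gamma[\Psi_k]$, where

$$\Psi_k(u)=u^2+\tfrac12h_k^2\sin(u/h_k)-h_k^2 .$$

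Then $-\frac32h_k^2\le\Psi_k-u^2\le-\frac12h_k^2$. Hence $K_t\le t^{-q}$ and $\Psi_{k-1}\le\Psi_k$.

Lemma 1 applies to $\Psi_k$. Let $z_k$ be the equilibrium of $\Gamma[\Psi_k]$, and let $\lambda_k\le\frac54$ be its multiplier. As in (4),

$$\|z_k\|\ge h_k/5=S_k^{-q/2}/10 .$$

Since the constraints tighten over time, $z_k$ is feasible in every round $t\le S_k$.

In block $k$, the function $P+\lambda_kg_t$ is $\frac16$-strongly convex and has minimum value $P(z_k)$ at $z_k$. Thus

$$P(x_t)-P(z_k)+\lambda_kg_t(x_t)\ge\tfrac1{12}\|x_t-z_k\|^2 .$$

In earlier rounds, the same inequality holds up to an additive constant. Sum over $t\le T=S_k$ and use convexity to obtain

$$\tfrac T{12}\|\bar x_T-z_k\|^2\le Reg_1(T)+\tfrac54R_g(T)+CS_{k-1}\le{\bf o}(T^{1-q}).$$

So $\|\bar x_T-z_k\|={\bf o}(T^{-q/2})$ along $T=S_k$. It follows that $\bar d_T\ge(\frac1{10}-{\bf o}(1))T^{-q/2}$ along this sequence. ∎
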